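# Generalization error bounds for classifiers trained with adaptively generated data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers whose $N$ training examples are generated from $n$ independent inputs, when the values read by an example decide which inputs it reads. The dependency structure then varies with the sample. We show that, on the event that no input is read by more than $k$ examples, Finner's inequality and the Chernoff bound hold with effective sample size $N/\kappa$, where $\kappa=O(k\min\{k,\ln 2r\})$. Here $r$ bounds the number of reads per example for sequential generators, and $r=n$ otherwise. Nothing is assumed about the overlaps on other samples. We deduce PAC-Bayes, margin and VC bounds which use only the observed value of $k$. We also show that $\kappa=k$, the exponent for fixed structures, fails, and that a loss polynomial in the size of the sets read is unavoidable if these sets are replaced by arbitrary certificates.

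## 1 Introduction

Training sets are often built from a pool of independent observations, each of which is used several times. Ranking algorithms, for instance, learn from pairs. In many constructions the observations also decide how they are combined. A random walk reads a node, which names the next node to read. A trajectory assembled from stored transitions continues from wherever the last transition led. Which examples share an observation is then known only after the sample is drawn.

The theory of interdependent data assumes that this is known beforehand. Building on [10], Usunier, Amini and Gallinari [19] showed that $N$ examples are worth $N/\chi$ independent ones, where $\chi$ is the fractional chromatic number of their dependency graph. PAC-Bayes versions were given in [15]. Finner's inequality [7] replaces $\chi$ by the largest number $k$ of examples which depend on one input. It underlies the read-$k$ bounds of [8, 17] and the learning bounds of [20]. These results count every input that an example *could* read, so they are vacuous for walks which could go anywhere.

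The tools which tolerate a varying structure pay for the number $r$ of inputs read by an example. Arguments based on Reimer's inequality [16, 21] give effective sample size $N/(kr)$. The bounds for decision forests in [3, 1], which assume a small expected number of reads per input, also deteriorate polynomially with $r$.

In this paper we show that it suffices to count the reads which *did* take place. If no input was read more than $k$ times, the effective sample size is at least $N/(6k^2)$, however many inputs each example reads. For sequential generators of depth $r$, it is also at least $N/(60k\ln(100r))$. This is within a logarithm of $N/k$, which cannot be improved even for a fixed structure. The only requirement is that the set read by an example be determined by the values in that set. We do not know whether the logarithm can be replaced by a constant.

Section 2 defines the framework. Section 3 states the concentration inequality, and section 4 proves it. Section 5 derives generalization bounds, and section 6 gives two counterexamples which delimit the result.

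## 2 Formal framework

As in [19], the *input data* $S=(s_p)_{p=1}^n$ has a product law $\mathbb P=\otimes_p\mathcal D_p$ on $\mathcal S^n$, and the *training data* is $\varphi(S)\in\mathcal Z^N$. For a loss $\ell$ with values in $[0,1]$, we write
$$\hat L(h)=\frac1N\sum_{i=1}^N\ell(h,\varphi(S)_i),\qquad L(h)=\mathbb E\,\hat L(h).$$
All maps are assumed measurable.

**Definition 1** (Adaptively generated data). *An adaptive generator is a map $\varphi$ together with read sets $W_i(S)\subset\{1,\dots,n\}$, $1\le i\le N$, such that whenever $S'$ agrees with $S$ on $W_i(S)$,*
$$\text{(a) }\ \varphi(S')_i=\varphi(S)_i,\qquad\qquad\text{(b) }\ W_i(S')=W_i(S).$$
*The load of input $p$ is $k_p(S)=|\{i:p\in W_i(S)\}|$, and the observed load is $K(S)=\max\{1,k_1(S),\dots,k_n(S)\}$.*

*The generator is sequential of depth $r$ if each example is computed by reading at most $r$ distinct inputs in turn, the next index (or the decision to halt) being a function of the previous answers, and $W_i$ is the set read. For other generators we set $r=n$.*

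**Examples** Constant read sets give the framework of [19]. The examples which read a given input then form a clique, so $K\le\chi$. For a varying structure, let $s_p$ contain the features, label and out-neighbours of node $p$, and build the $i$-th example from a walk started at a prescribed node. Private random choices are included as additional inputs. If any node may point to any other, the fixed dependency graph is complete and $\chi=N$. In contrast, $K$ is just the largest number of walks seen to pass through one node.

**Notations** A set-valued map $W$ satisfying (b) is called a *stopping set*. A function $g$ is *$W$-local* if $g(S')=g(S)$ whenever $S'$ agrees with $S$ on $W(S)$. Three facts follow directly from (b):

- A union of stopping sets is a stopping set.
- For a fixed set $T$ and a $W$-local $g$, the function $g\,\mathbf 1\{W=T\}$ depends only on $(s_p)_{p\in T}$.
- Whether $p\in W(S)$ does not depend on $s_p$. Hence $k_p(S)$ does not depend on $s_p$.

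We denote by $\mathbb E_p$ integration over $s_p$ alone, with respect to $\mathcal D_p$, and by $\mathrm{kl}$ the binary relative entropy. Finally,
$$\kappa(k)=\min\{6k^2,\ 60k\ln(100r)\}.$$

## 3 A concentration inequality with observed load

For constant read sets of load at most $k$, Finner's inequality states that $\mathbb E\prod_ig_i^{1/k}\le\prod_i(\mathbb Eg_i)^{1/k}$ for nonnegative $W_i$-local functions $g_i$. Our main result extends it to adaptive generators.

**Theorem 2.** *Consider an adaptive generator and an integer $k\ge1$, and let $\kappa=\kappa(k)$. If each $g_i$ is nonnegative, integrable and $W_i$-local, then*
$$\mathbb E\Big[\mathbf 1\{K\le k\}\prod_{i=1}^Ng_i^{1/\kappa}\Big]\le\prod_{i=1}^N(\mathbb Eg_i)^{1/\kappa}.\tag{1}$$

The expectations on the right are unconditional, and the load may be arbitrary outside the event $\{K\le k\}$. No exponent below $k$ is possible, as $k$ copies of one example show. Before proving the theorem, we record its tail form.

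**Corollary 3.** *In the setting of theorem 2, let $Y_i\in[0,1]$ be $W_i$-local, $\hat\mu=\frac1N\sum_iY_i$ and $\mu=\mathbb E\hat\mu$. For $\mu\le x\le1$,*
$$\mathbb P(K\le k,\ \hat\mu\ge x)\le e^{-N\,\mathrm{kl}(x,\mu)/\kappa},$$
*and the same holds for the lower tail. In particular, for $y\ge0$,*
$$\mathbb P\big(K\le k,\ \mathrm{kl}(\hat\mu,\mu)\ge y\big)\le2e^{-Ny/\kappa}.\tag{2}$$

*Proof.* Take $g_i=e^{\beta Y_i}$. By convexity and the arithmetic-geometric mean inequality, the right side of (1) is at most $(1-\mu+\mu e^\beta)^{N/\kappa}$. Apply Markov's inequality and optimize over $\beta$. □

## 4 The information polynomial

Like the read-$k$ bound of [8], theorem 2 is proved through relative entropy. The duality involved is standard [5].

Let $Q$ be a probability measure with a bounded density $f$ with respect to $\mathbb P$. For a fixed set $T$, let $f_T$ be $f$ with the coordinates outside $T$ integrated out. For a stopping set $W$, possibly constant, put $f_W(S)=f_{W(S)}(S)$ and
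$$H(W)=\mathbb E_Q\ln f_W\ge0,\qquad D=\mathbb E_Q\ln f.$$
Thus $D$ is the relative entropy of $Q$, and $H(W)$ is that of what $W$ reads. The function $f_W$ is $W$-local, and $\mathbb E_Qg=\mathbb E[f_Wg]$ for every $W$-local $g\ge0$. Jensen's inequality gives, for $G\ge0$ and $W$-local $g\ge0$,
$$\mathbb E_Q\ln G\le D+\ln\mathbb EG,\qquad\mathbb E_Q\ln g\le H(W)+\ln\mathbb Eg.\tag{3}$$

**Theorem 4.** *For an adaptive generator, if $Q(K\le k)=1$, then $\sum_iH(W_i)\le\kappa(k)D$.*

*Proof of theorem 2 from theorem 4.* By truncation and Fatou's lemma, we may assume that the $g_i$ lie between positive constants. Let $\Gamma$ be the left side of (1), which we may assume positive, and take $f=\Gamma^{-1}\mathbf 1\{K\le k\}\prod_ig_i^{1/\kappa}$. By (3),
$$\ln\Gamma=\frac1\kappa\sum_i\mathbb E_Q\ln g_i-D\le\frac1\kappa\sum_i\ln\mathbb Eg_i+\Big(\frac1\kappa\sum_iH(W_i)-D\Big),$$
and the bracket is nonpositive. □

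We turn to theorem 4. Let $a_p=f_{\{1,\dots,p\}}/f_{\{1,\dots,p-1\}}$, with $a_p=1$ where the denominator vanishes. This is the conditional density of $s_p$ given $s_1,\dots,s_{p-1}$ under $Q$, and $\mathbb E_pa_p=1$. With $\psi(x)=x\ln x-x+1\ge0$, the chain rule reads
$$D=\sum_pD_p,\qquad D_p=\mathbb E_Q\ln a_p=\mathbb E_Q\mathbb E_p\psi(a_p).$$

**Definition 5.** *The price of a stopping set $W$ is $\pi(W)=\mathbb E_Q\sum_{p\in W}\ln a_p$. The information polynomial is*
$$\Pi(q)=\mathbb E_A\,\pi\Big(\bigcup_{i\in A}W_i\Big),$$
*where $A$ contains each $i\le N$ independently with probability $q$.*

Input $p$ belongs to the union with probability $1-(1-q)^{k_p}$. When $Q(K\le k)=1$, we therefore have
$$\Pi(q)=\sum_{l=1}^k\nu_l\big(1-(1-q)^l\big),\qquad\nu_l=\mathbb E_Q\sum_p\mathbf 1\{k_p=l\}\ln a_p.\tag{4}$$
So $\Pi$ has degree at most $k$, and $\Pi'(0)=\sum_ll\nu_l=\sum_i\pi(W_i)$.

The difficulty is that $k_p$ may depend on inputs after $p$, so the $\nu_l$ need not be nonnegative. We will instead bound the values of $\Pi$, and use its degree to bound its slope. This use of polynomials is borrowed from [12, 13].

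**Properties of the price**

Let $u(x)=2(x-1)/(x+1)$. For $x\ge0$,
$$\frac{(x-1)^2}{x+1}\le2\psi(x),\qquad0\le x\ln\frac{1+x}{2\sqrt x}\le\frac{\psi(x)}2,\qquad x|\ln x-u(x)|\le\psi(x).\tag{5}$$
The first inequality is Taylor's formula with $\psi''(x)=1/x$. The second follows from $1+x\ge2\sqrt x$ and $\ln\frac{1+x}{2x}\le\frac{1-x}{2x}$. The third follows from the first and the identity $x(\ln x-u(x))=\psi(x)-\frac{(x-1)^2}{x+1}$. Since $u(x)=x-1-\frac{(x-1)^2}{x+1}$, we also have
$$-2\,\mathbb E_p\psi(a_p)\le\mathbb E_pu(a_p)\le0.\tag{6}$$

**Lemma 6.** *Every stopping set satisfies $0\le H(W)\le\pi(W)\le6D$.*

*Proof.* Let $\Lambda_p\ge0$ be functions of $s_1,\dots,s_p$ with $\mathbb E_p\Lambda_p=1$, and let $g\ge0$ be $W$-local. Then
$$\mathbb E\Big[g\prod_{p\notin W}\Lambda_p\Big]=\mathbb Eg.\tag{7}$$
Indeed, $g\mathbf 1\{W=T\}$ depends only on the coordinates in $T$. Fix these and integrate the others in decreasing order. Each integration removes one factor. Summing over $T$ gives (7). (The product in (7) is the truncated factorization of causal inference [14].)

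Apply (3) to $G=f_W\prod_{p\notin W}a_p$, which has mean one by (7). This gives $H(W)+D-\pi(W)\le D$, the lower bound on $\pi(W)$.

For the upper bound, take
$$c_p=\mathbb E_p\frac2{1+a_p},\qquad\Lambda_p=\frac2{c_p(1+a_p)}.$$
As $\frac2{1+x}=1-\frac{u(x)}2$, equation (6) gives $1\le c_p\le1+\mathbb E_p\psi(a_p)$. Now
$$-\tfrac12\ln a_p=\ln\Lambda_p+\ln c_p+\ln\frac{1+a_p}{2\sqrt{a_p}}.$$
The last two terms are nonnegative. Their $Q$-means are at most $D_p$ and, by (5), $D_p/2$. Moreover $\mathbb E_Q\sum_{p\notin W}\ln\Lambda_p\le D$ by (3) and (7). Summing over $p\notin W$, we get $-\frac12(D-\pi(W))\le\frac52D$, that is, $\pi(W)\le6D$. □

*Proof of theorem 4, quadratic bound.* We use A. A. Markov's inequality (see [13]): if a polynomial of degree at most $m$ maps $[0,a]$ into an interval of length $b$, then its derivative on $[0,a]$ is at most $m^2b/a$ in absolute value. Unions of read sets are stopping sets, so lemma 6 shows that $\Pi$ maps $[0,1]$ into $[0,6D]$. Hence
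$$\sum_iH(W_i)\le\Pi'(0)\le6k^2D.\qquad□$$

*Remark 7.* If each event $\{p\in W_i\}$ depends only on $s_1,\dots,s_{p-1}$, then $\Pi'(0)=\mathbb E_Q\sum_pk_p\,\mathbb E_p\psi(a_p)\le kD$, and (1) holds with $\kappa=k$. This covers constant read sets and recovers Finner's inequality. Entropy inequalities with point-dependent projections also appear, in a geometric setting, in the work on joints [6].

**The logarithmic bound**

Let $b_p=f/\mathbb E_pf$, with $b_p=1$ where the denominator vanishes. This is the conditional density of $s_p$ given all the other inputs. Put
$$J_p=\mathbb E_Q\mathbb E_p\psi(b_p)=D-H(\{1,\dots,n\}\setminus\{p\}),\qquad J=\sum_pJ_p.$$

**Lemma 8.** *Suppose that $Q(K\le k)=1$, $D\le\bar D$ and $J\le\rho\bar D$ with $\rho\ge1$. Then $\sum_iH(W_i)\le30k\ln(49\rho)\,\bar D$.*

*Proof.* We first bound the coefficients in (4). Let $\theta$ be a function which does not depend on $s_p$, with $|\theta|\le1$. Since $\mathbb E_Q[\theta u(a_p)]=\mathbb E_Q[\theta\,\mathbb E_p(b_pu(a_p))]$,
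$$|\mathbb E_Q\,\theta\ln a_p|\le\mathbb E_Q|\ln a_p-u(a_p)|+\mathbb E_Q|\mathbb E_pu(a_p)|+\mathbb E_Q\mathbb E_p|(b_p-1)u(a_p)|.$$
By (5) and (6), the first two terms total at most $3D_p$. By Cauchy-Schwarz, the square of the third is at most
$$\mathbb E_Q\mathbb E_p\frac{(b_p-1)^2}{b_p+1}\ \cdot\ \mathbb E_Q\mathbb E_p\big[(b_p+1)u(a_p)^2\big].$$
The first factor is at most $2J_p$. In the second, $b_p$ may be replaced by $a_p$, because $\mathbb E_Q\mathbb E_p[b_pu(a_p)^2]$ and $\mathbb E_Q\mathbb E_p[a_pu(a_p)^2]$ both equal $\mathbb E_Qu(a_p)^2$. By (5), that factor is then at most $8D_p$.

We may take $\theta=\mathrm{sign}(\nu_{k_p})$, with $\theta=0$ if $k_p\notin\{1,\dots,k\}$, since $k_p$ does not depend on $s_p$. Summing over $p$ yields
$$\sum_l|\nu_l|\le\sum_p\big(3D_p+4\sqrt{J_pD_p}\big)\le3D+4\sqrt{JD}\le7\sqrt\rho\,\bar D.$$

For $x\ge0$, let
$$\Psi(x)=\Pi(1-e^{-x/k})=\sum_l\nu_l(1-e^{-xl/k}).$$
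This function takes values in $[0,6\bar D]$, and each of its derivatives is bounded by $7\sqrt\rho\,\bar D$. Put $m=\lfloor\ln(7\sqrt\rho)\rfloor\ge1$ and $a=(m+1)/e^2$. On $[0,a]$, the Taylor polynomial of $\Psi$ of degree $m$ at $0$ differs from $\Psi$ by at most
$$7\sqrt\rho\,\bar D\,\frac{a^{m+1}}{(m+1)!}\le7\sqrt\rho\,\bar D\,e^{-(m+1)}\le\bar D.$$
It thus maps $[0,a]$ into an interval of length $8\bar D$, and A. A. Markov's inequality gives $\Psi'(0)\le8e^2m\bar D\le60m\bar D$. We conclude from $\sum_iH(W_i)\le\Pi'(0)=k\Psi'(0)$. □

*Proof of theorem 4, logarithmic bound.* Since $J\le nD$, lemma 8 settles the case $r=n$. For a sequential generator of depth $r$, we first reduce $J$ by erasing a few inputs.

Replace each input, independently with probability $t=1/(2r)$, by a new symbol $\bot$. This turns $\mathbb P$ into a product measure $\tilde{\mathbb P}$, and $Q$ into a measure $\tilde Q$ with density $f_T$, where $T$ is the set of surviving indices. Let each example halt as soon as it reads $\bot$. Its new read set $\tilde W_i$ is contained in the old one, so the load is at most $k$ almost surely under $\tilde Q$. We estimate the three new quantities $\tilde D$, $\tilde J$ and $\tilde H(\tilde W_i)$.

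Let $T_y$ contain each index independently with probability $y$, and let $\eta(y)$ be the mean of $H(T_y)$. For $p\notin T$, the increment $H(T\cup\{p\})-H(T)$ is the conditional relative entropy of $s_p$ given the coordinates in $T$. It is nonnegative and, by convexity, nondecreasing in $T$. As $\eta'(y)$ is the mean of $\sum_p[H(T_y\cup\{p\})-H(T_y\setminus\{p\})]$, the function $\eta$ is nondecreasing and convex, with $\eta(1)=D$. Therefore
$$\tilde D=\eta(1-t)\le D,\qquad\tilde J=(1-t)\,\eta'(1-t)\le\frac{\eta(1)-\eta(1-t)}t\le2rD.$$

Next, let $W_i^j$ be the stopping set of the first $j$ inputs read by example $i$, or all of them if there are fewer. Let $\tau$ count its answers before the first erasure, continuing with independent coins after it halts. Then $\tau$ is independent of $S$, and $\tau\ge r$ with probability $(1-t)^r\ge\frac12$. The function $g=f_{W_i^\tau}$ is $\tilde W_i$-local and has mean one under $\tilde{\mathbb P}$. By (3),
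$$\tilde H(\tilde W_i)\ge\mathbb E_{\tilde Q}\ln g=\mathbb E_\tau H(W_i^\tau)\ge\tfrac12H(W_i).$$
Lemma 8, applied to $\tilde Q$ with $\bar D=D$ and $\rho=2r$, now gives $\sum_iH(W_i)\le60k\ln(98r)D$. □

## 5 Data-dependent bounds

The observed load $K$ is obtained by keeping one counter per input while the training set is built. The bounds below use no other information about the overlaps. The first is an adaptive counterpart of the chromatic bounds of [15].

**Theorem 9.** *Consider an adaptive generator and a prior $\rho_0$ on hypotheses. With probability at least $1-\delta$, every posterior $\rho$ satisfies*
$$\mathrm{kl}\big(\mathbb E_{h\sim\rho}\hat L(h),\ \mathbb E_{h\sim\rho}L(h)\big)\le\frac{2\kappa(K)}N\Big(\mathrm{KL}(\rho\|\rho_0)+\ln\frac{3N}\delta\Big).$$

*Proof.* Fix $k\le N$. Integrating (2) gives, for every $h$,
$$\mathbb E\Big[\mathbf 1\{K\le k\}\exp\Big(\frac{N\,\mathrm{kl}(\hat L(h),L(h))}{2\kappa(k)}\Big)\Big]\le1+\int_0^\infty e^{-y/2}\,dy=3.$$
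Average over $h\sim\rho_0$, apply Markov's inequality at level $\delta/N$, and take a union bound over $k$. For $k=K$, the change of measure from $\rho_0$ to $\rho$, as in (3), and the convexity of $\mathrm{kl}$ give the claim. □

The Gaussian posteriors of [11] turn this into a margin bound. It applies to linear ranking functions when $x$ is the difference of two feature vectors.

**Corollary 10.** *Suppose that an adaptive generator produces $N\ge2$ examples $(x_i,y_i)$, where $y_i=\pm1$ and $x_i$ lies in a Euclidean space with $\|x_i\|\le R$. Let $L(\theta)$ be the risk for the loss $\mathbf 1\{y\langle\theta,x\rangle\le0\}$, and fix $B>0$. With probability at least $1-\delta$, for all $\|\theta\|\le B$,*
$$L(\theta)\le\frac1N\sum_i\mathbf 1\{y_i\langle\theta,x_i\rangle\le1\}+\sqrt{\frac{\kappa(K)}N\Big(4B^2R^2\ln N+\ln\frac{3N}\delta\Big)}+\frac2N.$$

*Proof.* Apply theorem 9 to the loss $\mathbf 1\{y\langle\theta',x\rangle\le\frac12\}$. Take Gaussian laws $\rho_0$ and $\rho$ centred at $0$ and $\theta$, both with covariance $I/(8R^2\ln N)$. Then $\mathrm{KL}(\rho\|\rho_0)\le4B^2R^2\ln N$. Under $\rho$, each of the events $\pm\langle\theta'-\theta,x\rangle\ge\frac12$ has probability at most $1/N$, so passing from margin $0$ to $\frac12$ and from $\frac12$ to $1$ costs at most $2/N$. Conclude with Pinsker's inequality. □

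For VC classes, the symmetrization of [19] is not available, since it needs fixed independent subsets. We replace it by a chaining argument with doubly exponential scales. Below, $C$ denotes universal constants.

**Theorem 11.** *Consider an adaptive generator, the zero-one loss, and a countable class $\mathcal H$ of VC dimension $d\ge1$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$|L(h)-\hat L(h)|\le C\big(\sqrt{L(h)\Delta}+\Delta\big),\qquad\Delta=\frac{\kappa(K)\big(d\ln(2rN)+\ln(1/\delta)\big)}N.$$

This has the form of the classical Vapnik-Chervonenkis bound for $N/\kappa(K)$ examples, including the fast rate for consistent classifiers.

*Proof.* A union bound over $k\le N$ at most doubles $\Delta$. It therefore suffices to fix $k$, define $\Delta$ with $\kappa=\kappa(k)$, and bound the probability that $K\le k$ and the inequality fails. We may assume $\Delta\le1$. Since $\kappa\ge6$, this implies $N\ge8$, $d\le N$ and $\ln(1/\delta)\le N$. The error sets $E=\{(x,y):h(x)\ne y\}$ have VC dimension at most $d$. Let $\hat P$ be the empirical law of the examples and $\bar P$ its mean.

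*Reduction to a finite space.* Draw $M$ independent copies $(\xi_{p,m})_{m\in\mathbb Z_M}$ of each input, and let $S^v=(\xi_{p,v_p})_p$ for $v$ uniform in $\mathbb Z_M^n$. Then $S^v$ has law $\mathbb P$. Given $\xi$, we have an adaptive generator with inputs $v_p$, the same loads and the same $r$. Let $P_\xi$ be the conditional mean of $\hat P$. It is finitely supported, and its atoms have mass at least $M^{-r}/N$.

For fixed $v$, the $M$ samples $S^{v+(m,\dots,m)}$ are independent. Thus $P_\xi$ is an average, over $v$ and $i$, of empirical laws of $M$ independent copies of $\varphi(S)_i$. For $M$ i.i.d. points, the expected uniform deviation over a class of VC dimension $d$ is at most $C\sqrt{d/M}$ [4, chapter 13]. By convexity, the same bound holds for $\mathbb E\sup_E|P_\xi(E)-\bar P(E)|$. With $M$ of order $dN^2/\delta^2$, this supremum is at most $1/N$ with probability at least $1-\delta/2$. It remains to compare $\hat P$ with $P_\xi$, given $\xi$.

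*Chaining.* Put $\epsilon_j=N^{-2^j}$ for $j\ge1$. By Haussler's bound [9], the error sets have an $\epsilon_j$-net for the distance $P_\xi(E\triangle E')$ of size at most $e(d+1)(2e/\epsilon_j)^d\le\epsilon_j^{-2d}$. Let $E_j$ be a point of this net nearest to $E$, and let $j_0$ be the first index with $\epsilon_{j_0}<M^{-r}/N$. Then $E_{j_0}=E$ on the support of $P_\xi$. Moreover $j_0\le C\ln(2rN)$, because $\ln M\le CN$.

There are at most $\epsilon_j^{-6d}$ sets $G=E_j\triangle E_{j+1}$, each with $P_\xi(G)\le2\epsilon_j$. For such a set, apply (1) with $g_i=\epsilon_j^{-1/2}$ if the $i$-th example is in $G$, and $g_i=1$ otherwise. As $\prod_i\mathbb Eg_i\le\exp(2N\sqrt{\epsilon_j})\le e^2$,
$$\mathbb P\big(K\le k,\ N\hat P(G)\ge t_j\ \big|\ \xi\big)\le2\,\epsilon_j^{\,t_j/(2\kappa)}.$$
Take $t_j=2\kappa(7d+2^{-j}\ln(1/\delta))$. The total probability, over all $j$ and $G$, is at most $2\delta\sum_j\epsilon_j\le\delta/4$. Outside this event, when $K\le k$, every $E$ satisfies
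$$|\hat P(E)-\hat P(E_1)|\le\frac1N\sum_{j<j_0}t_j\le C\Delta.$$

The first net has at most $N^{4d}$ points. By (2), outside an event of probability $\delta/4$, when $K\le k$ they all satisfy $\mathrm{kl}(\hat P(E_1),P_\xi(E_1))\le C\Delta$. We conclude using $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max\{x,y\})$ and $P_\xi(E\triangle E_1)\le N^{-2}$. □

## 6 Limits of the framework

Adaptivity has a cost: the exponent $k$ of the fixed theory already fails for three bits.

**Proposition 12.** *There is a sequential generator with $n=N=3$, and with $K\le2$ on every sample, for which (1) with $k=2$ requires $\kappa\ge43/21>2$.*

*Proof.* The inputs are uniform bits, indexed modulo 3. We use a cyclic reading pattern suggested by the three-party process of [2]. Example $i$ reads $s_i$ and returns $Y_i=1$ if $s_i=0$. Otherwise it reads $s_{i+1}$ and returns $6$ if $s_{i+1}=1$. Otherwise it reads $s_{i+2}$ and returns $4s_{i+2}$. Up to rotation, the outcomes are as follows.

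| $S$ | probability | loads | $Y_1+Y_2+Y_3$ |
|---|---|---|---|
| 000 | 1/8 | 1, 1, 1 | 3 |
| 100 | 3/8 | 1, 2, 2 | 2 |
| 110 | 3/8 | 2, 2, 2 | 11 |
| 111 | 1/8 | 2, 2, 2 | 18 |

Hence $\mathrm{Var}\sum_iY_i=129/4$, while $\mathrm{Var}\,Y_i=21/4$. Expanding (1) to second order in $\beta$, with $g_i=e^{\kappa\beta(Y_i-\mathbb EY_i)}$, gives $129/4\le63\kappa/4$. □

It is natural to try to keep only condition (a) of definition 1. Call $T$ a *certificate* for $Y_i$ at $S$ if $Y_i(S')=Y_i(S)$ whenever $S'$ agrees with $S$ on $T$. On a finite product space, Reimer's inequality [16] states that events occur with pairwise disjoint certificates with probability at most the product of their probabilities. So (b) is not needed for the product bound when $k=1$. The next theorem shows that it is needed from $k=2$ on.

**Theorem 13.** *There is $c>0$ such that, for all large $r$ and all $2\le k\le r$, there exist*
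$$N\ge c\,k\,r^{1-1/k}/(\ln\ln r)^2$$
*increasing Boolean functions $Y_i$ of independent uniform bits with the following properties.*

1. *$\frac1N\sum_i\mathbb EY_i\le2/3$.*
2. *With probability at least $1/3$, all the $Y_i$ equal $1$ and admit certificates of size $r$ such that no input lies in more than $k$ of them.*

For certificates, corollary 3 would thus require $\kappa\ge N/3$. This is of order $\sqrt r/(\ln\ln r)^2$ when $k=2$, whereas theorem 2 has $\kappa\le24$. In particular, Reimer's inequality has no analogue for overlap two with an exponent independent of the certificate size. The functions we use are random DNFs in the style of [18].

*Proof.* Put
$$M=2\ln(20r^2),\qquad m=\Big\lfloor\frac{r^2}{200\ln^2(100M)}\Big\rfloor,\qquad n=2m,\qquad N=\Big\lfloor\frac{km}{2er}(40r)^{-1/k}\Big\rfloor.$$
Then $N$ has the stated size, and $N\le r^2$. For each $i$, let $\mathcal F_i$ contain each $r$-subset of $\{1,\dots,n\}$ independently with probability $M/\binom mr$. Set $Y_i=1$ if $S$ is identically $1$ on some member of $\mathcal F_i$. That member is then a certificate. We first fix $S$, with $|S|$ ones, and use the randomness of the families.

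If $|S|\le m-\sqrt n/20$, then $Y_i=1$ with probability at most
$$M(|S|/m)^r\le Me^{-r/(10\sqrt n)}\le1/100.$$

If $|S|\ge m$, keep $m$ of its ones and choose certificates among these positions for $i=1,\dots,N$ in turn. Call a position *full* once it has been used $k$ times. Declare failure if more than $m/(2r)$ positions are full, or if no member of $\mathcal F_i$ consists of kept positions which are not full. Otherwise choose such a member uniformly.

While at most $m/(2r)$ positions are full, at least half of the $\binom mr$ subsets avoid them. The second kind of failure therefore has total probability at most $Ne^{-M/2}\le1/20$. By symmetry, each step uses a given position with conditional probability at most $2r/m$. So that position becomes full with probability at most
$$\binom Nk\Big(\frac{2r}m\Big)^k\le\Big(\frac{2eNr}{km}\Big)^k\le\frac1{40r}.$$
By Markov's inequality, the first kind of failure also has probability at most $1/20$.

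Now average over $S$ and apply Markov's inequality to the choice of the families. Some choice satisfies both of the following:

- Given $|S|\ge m$, the required certificates exist with probability at least $7/10$.
- $\frac1N\sum_i\mathbb P(Y_i=1,\ |S|\le m-\sqrt n/20)\le3/100$.

Finally $\mathbb P(|S|\ge m)\ge1/2$, and $\mathbb P(|S|>m-\sqrt n/20)\le0.6$ for large $r$ by the central limit theorem. Both properties follow. □

*Remark 14.* For $k\ge\ln r$, theorem 13 is sharp up to the factor $(\ln\ln r)^2$, by a standard counting argument (see [21]). Let $j=\lfloor N/(6kr)\rfloor$. On the event in property 2, at least $(5N/6)^j$ ordered $j$-tuples have pairwise disjoint certificates. By Reimer's inequality and property 1, the expected number of such tuples is at most $(2N/3)^j$. The event thus has probability at most $(4/5)^j$, which forces $N<30kr$.

## 7 Conclusion

The dependency structure of a training set need not be fixed before the sample is drawn. When each read set is determined by the values it contains, the observed load yields generalization bounds of the usual form, with effective sample size $N/\kappa(K)$. For arbitrary certificates, a loss polynomial in their size cannot be avoided. The best exponent in (1) lies between $k$ and $O(k\min\{k,\ln2r\})$, and it exceeds $k$ when $k=2$. Whether it is $O(k)$ remains open.

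**References**

[1] Alekseev Y., Göös M., et al. (2025) Sampling permutations with cell probes is hard, arXiv:2512.02724.

[2] Baumeler Ä., Wolf S. (2016) The space of logically consistent classical processes without causal order, *New Journal of Physics 18*.

[3] Beck C., Impagliazzo R., Lovett S. (2012) Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits, *FOCS 2012*.

[4] Boucheron S., Lugosi G., Massart P. (2013) *Concentration Inequalities*, Oxford University Press.

[5] Carlen E., Cordero-Erausquin D. (2009) Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities, *Geometric and Functional Analysis 19*.

[6] Chao T.-W., Yu H.-H. H. (2024) When joints meet extremal graph theory, preprint.

[7] Finner H. (1992) A generalization of Hölder's inequality and some probability inequalities, *Annals of Probability 20*.

[8] Gavinsky D., Lovett S., Saks M., Srinivasan S. (2015) A tail bound for read-$k$ families of functions, *Random Structures and Algorithms 47*.

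[9] Haussler D. (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension, *Journal of Combinatorial Theory A 69*.

[10] Janson S. (2004) Large deviations for sums of partly dependent random variables, *Random Structures and Algorithms 24*.

[11] Langford J., Shawe-Taylor J. (2002) PAC-Bayes and margins, *NIPS 2002*.

[12] Linial N., Nisan N. (1990) Approximate inclusion-exclusion, *Combinatorica 10*.

[13] Nisan N., Szegedy M. (1994) On the degree of Boolean functions as real polynomials, *Computational Complexity 4*.

[14] Pearl J. (2000) *Causality*, Cambridge University Press.

[15] Ralaivola L., Szafranski M., Stempfel G. (2010) Chromatic PAC-Bayes bounds for non-IID data, *Journal of Machine Learning Research 11*.

[16] Reimer D. (2000) Proof of the van den Berg-Kesten conjecture, *Combinatorics, Probability and Computing 9*.

[17] Saks M., Srinivasan A., Valieva R. (2026) Concentration from product moments via an additional element of randomness, arXiv:2608.04125.

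[18] Talagrand M. (1996) How much are increasing sets positively correlated?, *Combinatorica 16*.

[19] Usunier N., Amini M.-R., Gallinari P. (2005) Generalization error bounds for classifiers trained with interdependent data, *NIPS 2005*.

[20] Wang Y., Guo Z.-C., Ramon J. (2017) Learning from networked examples, *Algorithmic Learning Theory 28*.

[21] Warnke L. (2020) On the missing log in upper tail estimates, *Journal of Combinatorial Theory B 140*.
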